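\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Herding in the Random Actions Model with a Stubborn or Drifting Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite social network in which each agent takes a random binary action and moves its opinion toward a weighted average of the actions it observes. One agent is either stubborn at \(0\) or drifting, meaning that its probability of choosing \(1\) tends to zero. Abrahamsson, Danev and Larsson showed that all opinions then tend to \(0\) in probability, provided that the other agents are strongly connected and one of them trusts the exceptional agent. We give a short proof of this theorem, assuming only that a chain of trust leads from every agent to the exceptional one. The proof applies the maximum principle to the upper limits of the expected opinions, and uses no martingales, eigenvalues or independence. Under the same assumption we show that the convergence holds in mean square, and that it holds almost surely if and only if the exceptional agent's probabilities are summable. Finally, we give a short proof of the known almost sure herding in strongly connected networks with conditionally independent actions and no exceptional agent.
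\end{abstract}

\section{Introduction}
Repeated averaging is among the oldest descriptions of how a group forms its opinions; see \cite{proskurnikov2017} for a survey. In the model of DeGroot \cite{degroot}, the vector of opinions evolves as
\begin{equation}\label{eq:degroot}
\matr{x}[n+1]=\matr{T}\matr{x}[n],
\end{equation}
where the stochastic matrix \(\matr{T}\) records how much the agents trust one another.

An agent that never revises its opinion is called stubborn. Such agents have been studied in the voter model \cite{mobilia2003,yildiz} and in the DeGroot model. The latter is known to converge when every agent is influenced, directly or indirectly, by a stubborn one \cite[Section 3.6]{proskurnikov2017}.

Leshem and Scaglione \cite{scaglione} introduced a variant in which opinions are private. Agent \(k\) displays only an action \(A_k[n]\sim\mathrm{Bernoulli}(X_k[n])\), and
\begin{equation}\label{eq:RA}
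\matr{X}[n+1]=(1-\alpha)\matr{X}[n]+\alpha\matr{T}\matr{A}[n].
\end{equation}
This is known as the Random Actions (RA) model. They observed that its mean follows a DeGroot model, and asserted that a strongly connected network herds almost surely. Abrahamsson, Danev and Larsson \cite{adl2020} questioned the proof of that assertion. Their main theorem, which extends \cite{adl2019}, is that a stubborn or drifting agent draws all opinions to its own in probability. In \cite{adl2024} the same authors proved almost sure herding, both in the original model and with a stubborn agent. Related networks of reinforced processes, including ones with a forcing input, are treated in \cite{aletti}.

\section{Contributions}
Our purpose is to simplify the proof of the main theorem of \cite{adl2020}, namely Propositions 2 and 3 there. The opinions are non-negative and the claimed limit is \(0\), so it suffices to show that their means tend to \(0\). The upper limit of an ordinary agent's mean is at most a weighted average of the upper limits of the agents it trusts. The largest upper limit is therefore attained at the stubborn or drifting agent, where it is \(0\). Propositions \ref{prop:degroot} and \ref{prop:main} carry this out and form the whole proof.

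The ingredients are not new. The recursion for the means is from \cite{scaglione}. The maximum principle on a finite network is classical \cite{doyle}, and applying such a principle to upper limits is a familiar device for monotone numerical schemes \cite{barles}. What we contribute is the observation that they suffice here.

Two supplements, which the main proof does not use, answer the questions on modes of convergence raised in \cite[Section VI]{adl2020}. Proposition \ref{prop:as} determines when a drifting agent causes almost sure herding; to our knowledge this criterion is new. Proposition \ref{prop:original} is a short proof of the theorem stated in \cite{scaglione} and proved in \cite{adl2024}. Table \ref{table:status} gives an overview.

\begin{table}
\caption{Herding almost surely, in mean square and in probability. The first two rows assume condition (C). The last assumes irreducible trust and conditionally independent actions.}
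\label{table:status}
\centering
\begin{tabular}{l|c|c|c}
 & a.s. & m.s. & pr.\\ \hline
Stubborn agent & \cite{adl2024}, Prop.~\ref{prop:as} & \cite{adl2024}, Prop.~\ref{prop:main} & \cite{adl2020}, Prop.~\ref{prop:main}\\ \hline
Drifting agent & Iff \(\sum f[n]<\infty\), & Prop.~\ref{prop:main} & \cite{adl2020}, Prop.~\ref{prop:main}\\
 & Prop.~\ref{prop:as} & & \\ \hline
Neither & \cite{adl2024}, Prop.~\ref{prop:original} & \cite{adl2024}, Prop.~\ref{prop:original} & \cite{adl2024}, Prop.~\ref{prop:original}
\end{tabular}
\end{table}

\section{Models and Definitions}
There are \(K\geq2\) agents. The trust matrix \(\matr{T}=(t_{ij})\) is \emph{stochastic}: its entries are non-negative and each row sums to \(1\). Agent \(i\) \emph{trusts} agent \(j\) if \(t_{ij}>0\). We write \(\one\) for a vector of ones.

\subsection{The DeGroot Model with a Stubborn Agent}
Agent \(1\) is exceptional, and agents \(2,\dots,K\) are called \emph{ordinary}. Accordingly,
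\begin{equation}\label{eq:blocks}
\matr{T}=\begin{bmatrix}1&\zero\\ \matr{r}&\matr{Q}\end{bmatrix}.
\end{equation}
Our only assumption on this network is the following.
\begin{itemize}
\item[(C)] From every ordinary agent there is a chain of agents, each trusting the next, that ends at agent \(1\).
\end{itemize}
In \cite{adl2020}, \(\matr{Q}\) is irreducible and \(\matr{r}\neq\zero\). This implies (C), since every ordinary agent then has a chain to an agent that trusts agent \(1\).

We use a slight generalization of \eqref{eq:degroot}, in which \(x_1[n]\) may vary and, for a fixed \(\alpha\in(0,1]\),
\begin{equation}\label{eq:lazy}
x_i[n+1]=(1-\alpha)x_i[n]+\alpha\sum_{j=1}^K t_{ij}x_j[n],\quad i\geq2.
\end{equation}

\subsection{The RA Model with a Stubborn Agent}\label{sec:stubborn}
Let \(\alpha\in(0,1)\), and let \(\matr{X}[0]\in[0,1]^K\) be deterministic or random. Let \(\mathcal{F}_n\) be the \(\sigma\)-algebra generated by \(\matr{X}[0]\) and the actions before time \(n\). The actions \(A_k[n]\in\{0,1\}\) satisfy
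\begin{equation}\label{eq:action}
\Prob(A_k[n]=1\mid\mathcal{F}_n)=X_k[n].
\end{equation}
The stubborn agent has \(X_1[n]=0\) for all \(n\), and the ordinary agents follow \eqref{eq:RA}:
\begin{equation}\label{eq:RAi}
X_i[n+1]=(1-\alpha)X_i[n]+\alpha\sum_{j=1}^K t_{ij}A_j[n],\quad i\geq2.
\end{equation}
All opinions thus stay in \([0,1]\). The usual model also makes the actions at time \(n\) independent given \(\mathcal{F}_n\), but we need this only for Proposition \ref{prop:original}.

\subsection{The RA Model with a Drifting Agent}\label{sec:drifting}
We keep \eqref{eq:action} and \eqref{eq:RAi}, and set \(X_1[n]=f[n]\), where \(f[n]\in[0,1]\) is deterministic and \(f[n]\to0\). A stubborn agent is the case \(f\equiv0\), so the two models can be treated together.

\section{Results}
We begin with the deterministic model.

\begin{proposition}\label{prop:degroot}
Assume (C). If a bounded sequence \(\matr{x}[n]\in\mathbb{R}^K\) satisfies \eqref{eq:lazy} and \(x_1[n]\to0\), then \(\matr{x}[n]\to\zero\).
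\end{proposition}

\begin{proof}
Let \(u_k=\limsup_{n\to\infty}|x_k[n]|\) and \(M=\max_k u_k<\infty\). Taking absolute values and upper limits in \eqref{eq:lazy} gives \(u_i\leq(1-\alpha)u_i+\alpha\sum_j t_{ij}u_j\), that is,
\begin{equation}\label{eq:sub}
u_i\leq\sum_{j=1}^K t_{ij}u_j,\quad i\geq2.
\end{equation}
The right side is a weighted average of numbers that are at most \(M\). So if an ordinary agent \(i\) has \(u_i=M\), then \(u_j=M\) for every agent \(j\) that it trusts. Following a chain of trust from a maximizing agent to agent \(1\), we get \(M=u_1=0\).
\end{proof}

The main theorem of \cite{adl2020} now follows by taking expectations.\footnote{The displays in \cite[Propositions 2 and 3]{adl2020} read \(\Prob(X_k[n]<1-\varepsilon)\to0\). This is a misprint, as the case \(k=1\) shows. The abstract and the proofs there concern convergence in probability to \(0\), as stated here.}

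\begin{proposition}\label{prop:main}
Assume (C). In the RA model with a stubborn or drifting agent, for every agent \(k\) and every \(\varepsilon>0\),
\[
\lim_{n\to\infty}\Prob(X_k[n]>\varepsilon)=0
\quad\text{and}\quad
\lim_{n\to\infty}\E[X_k^2[n]]=0.
\]
\end{proposition}

\begin{proof}
Let \(x_k[n]=\E[X_k[n]]\in[0,1]\). By \eqref{eq:action}, \(\E[A_j[n]]=x_j[n]\), so the expectation of \eqref{eq:RAi} is \eqref{eq:lazy}. Since \(x_1[n]=f[n]\to0\), Proposition \ref{prop:degroot} gives \(x_k[n]\to0\). Finally, \(0\leq X_k[n]\leq1\) implies \(\Prob(X_k[n]>\varepsilon)\leq x_k[n]/\varepsilon\) and \(\E[X_k^2[n]]\leq x_k[n]\).
\end{proof}

This completes the proof of the main theorem. The rest of the section contains the two supplements.

\begin{proposition}\label{prop:as}
Assume (C), and consider the RA model with a stubborn or drifting agent.
\begin{enumerate}
\item If \(\sum_n f[n]<\infty\), and in particular if agent \(1\) is stubborn, then almost surely \(\matr{X}[n]\to\zero\) and action \(1\) is taken only finitely often.
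\item If \(\sum_n f[n]=\infty\), then almost surely no ordinary agent's opinion converges.
\end{enumerate}
\end{proposition}

Part 1 uses the next lemma, which also recovers \cite[Proposition 1]{adl2020}. Our two lemmas are proved in the appendix.

\begin{lemma}\label{lem:inverse}
Assume (C). Then \(\matr{I}-\matr{Q}\) is invertible, \((\matr{I}-\matr{Q})^{-1}\matr{r}=\one\), and
\[
\lim_{n\to\infty}\matr{T}^n=\begin{bmatrix}1&\zero\\ \one&\zero\end{bmatrix}.
\]
\end{lemma}

Part 2 uses L\'evy's extension of the Borel--Cantelli lemmas \cite[Section 12.15]{williams}: if \(E_n\in\mathcal{F}_{n+1}\) for all \(n\), then, outside a null set, infinitely many \(E_n\) occur exactly when \(\sum_n\Prob(E_n\mid\mathcal{F}_n)=\infty\).

\begin{proof}[Proof of Proposition \ref{prop:as}]
1) Let \(\matr{y}[n]\in[0,1]^{K-1}\) be the vector of expected opinions of the ordinary agents. Then \eqref{eq:lazy} reads
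\[
\alpha(\matr{I}-\matr{Q})\matr{y}[n]=\alpha f[n]\matr{r}+\matr{y}[n]-\matr{y}[n+1].
\]
Summing over \(n<N\) and using Lemma \ref{lem:inverse}, we obtain
\[
\sum_{n<N}\matr{y}[n]=\sum_{n<N}f[n]\one+\frac1\alpha(\matr{I}-\matr{Q})^{-1}(\matr{y}[0]-\matr{y}[N]).
\]
The right side is bounded in \(N\). Hence \(\sum_n X_k[n]\) and \(\sum_n A_k[n]\) have finite expectation for every \(k\), and so are finite almost surely.

2) Call an agent \emph{active} if it almost surely takes action \(1\) infinitely often. Agent \(1\) is active by L\'evy's lemma. Suppose that an ordinary agent \(i\) trusts an active agent \(j\). Since \(X_i[n+1]\geq\alpha t_{ij}A_j[n]\),
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}X_i[n]\geq\alpha t_{ij}>0\quad\text{a.s.}
\end{equation}
Then \(\sum_n X_i[n]=\infty\) almost surely, so \(i\) is active by L\'evy's lemma. By (C) and induction, every ordinary agent \(i\) satisfies \eqref{eq:limsup} for some \(j\). But \(\E[X_i[n]]\to0\), so Fatou's lemma gives \(\liminf_n X_i[n]=0\) almost surely.
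\end{proof}

The last result concerns the original model. Here \eqref{eq:blocks} is dropped, and all \(K\) agents follow \eqref{eq:RA} and \eqref{eq:action} with \(\alpha\in(0,1)\).

\begin{proposition}\label{prop:original}
Suppose that \(\matr{T}\) is irreducible and that, for each \(n\), the actions \(A_1[n],\dots,A_K[n]\) are independent given \(\mathcal{F}_n\). Then \(\matr{X}[n]\) converges almost surely, and in mean square, to a random vector with values in \(\{\zero,\one\}\).
\end{proposition}

The proof rests on one estimate.

\begin{lemma}\label{lem:noise}
Under the assumptions of Proposition \ref{prop:original}, \(\matr{D}[n]=\matr{A}[n]-\matr{X}[n]\) tends to \(\zero\) almost surely.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:original}]
By \eqref{eq:RA}, an opinion moves by at most \(\alpha\) in one step. Hence
\[
|A_k[n+1]-A_k[n]|\leq\alpha+|D_k[n]|+|D_k[n+1]|.
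\]
By Lemma \ref{lem:noise}, the right side is almost surely less than \(1\) for all large \(n\). The actions are binary, so \(\matr{A}[n]\) is eventually equal to some \(\matr{a}\in\{0,1\}^K\), and \(\matr{X}[n]=\matr{A}[n]-\matr{D}[n]\to\matr{a}\). Passing to the limit in \eqref{eq:RA} gives \(\matr{a}=\matr{T}\matr{a}\). An agent with \(a_i=1\) therefore trusts only agents with \(a_j=1\), and irreducibility forces \(\matr{a}\in\{\zero,\one\}\). Mean square convergence follows by bounded convergence.
\end{proof}

\section{A Comparison with Earlier Proofs}
For a stubborn agent, the proof in \cite{adl2020} has three stages.
\begin{enumerate}
\item A lemma on the spectral radius of \(\matr{Q}\) and the Perron--Frobenius theorem produce a positive linear combination \(S[n]\) of the ordinary opinions that is a supermartingale.
\item Martingale convergence, a conditional variance formula and a fourth moment bound show that \(X_k[n](1-X_k[n])\to0\) in mean square.
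\item A second lemma concentrates each opinion near \(\{0,1\}\). A third excludes the value \(1\), one edge at a time, starting from the stubborn agent.
\end{enumerate}
Only the walk along the edges remains in our proof, and it is applied to the \(K\) numbers \(u_k\) rather than to random variables.

For a drifting agent, \cite{adl2020} reuses the outcome of the first two stages. That step needs further justification, because the drift adds a positive multiple of \(f[n]\) to the conditional mean of \(S[n+1]\). Indeed, if \(\sum_n f[n]=\infty\), then \eqref{eq:limsup} and \(\E[S[n]]\to0\) show that \(S[n]\) almost surely fails to converge. Proposition \ref{prop:main} confirms that the theorem itself is correct.

The later proof in \cite{adl2024} reaches the stubborn case through four lemmas on the corners of the unit cube, an infinite product estimate, and the partial order of the strongly connected components. Table I of its arXiv version lists stubborn and drifting agents together under almost sure convergence, although its Corollary 1 is stated for a stubborn agent. By Proposition \ref{prop:as}, that entry does not hold for every drifting agent; \(f[n]=1/(n+1)\) is a counterexample.

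One could also obtain the stubborn case by combining the mean recursion of \cite{scaglione} with the known convergence of the DeGroot model \cite[Section 3.6]{proskurnikov2017}. That route imports a convergence theorem for matrix powers, and a drifting agent then requires a further estimate of a convolution sum. The proof of Proposition \ref{prop:degroot} replaces both.

\section{Possible Extensions, Open Problems and Conclusions}
Herding toward a stubborn or drifting agent follows from the means alone, through inequality \eqref{eq:sub}. Condition (C) cannot be weakened if the conclusion is to hold for all initial opinions. The ordinary agents with no chain to agent \(1\) trust only one another, so if they all start at \(1\) they stay there.

The proofs of Propositions \ref{prop:degroot} and \ref{prop:main} apply unchanged in three further settings:
\begin{itemize}
\item each ordinary agent has its own step size \(\alpha_i\in(0,1]\);
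\item several agents are stubborn at \(0\) or drift to \(0\), and every ordinary agent has a chain of trust to one of them;
\item the actions take values in \([0,1]\) and have conditional means \(X_k[n]\).
\end{itemize}
We have not addressed the following questions:
\begin{itemize}
\item For which time-varying trust matrices does Proposition \ref{prop:main} remain true?
\item What is the sharp rate of herding for a given network and a given \(f\)?
\end{itemize}

\appendix
\begin{proof}[Proof of Lemma \ref{lem:inverse}]
For \(\matr{v}\in\mathbb{R}^{K-1}\), the sequence
\[
\matr{T}^n\begin{pmatrix}0\\ \matr{v}\end{pmatrix}=\begin{pmatrix}0\\ \matr{Q}^n\matr{v}\end{pmatrix}
\]
is bounded, because \(\matr{T}\) is stochastic, and it satisfies \eqref{eq:lazy} with \(\alpha=1\). Proposition \ref{prop:degroot} thus gives \(\matr{Q}^n\to\zero\). In particular \(\matr{Q}\matr{v}=\matr{v}\) forces \(\matr{v}=\zero\), so \(\matr{I}-\matr{Q}\) is invertible. The rows of \(\matr{T}\) and \(\matr{T}^n\) sum to \(1\). Hence \(\matr{r}=(\matr{I}-\matr{Q})\one\), and the lower left block of \(\matr{T}^n\) is \(\one-\matr{Q}^n\one\), which tends to \(\one\).
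\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
We sum over time the variance formula of \cite{scaglione}, with the conditioning as corrected in \cite[Section V]{adl2020}. An irreducible stochastic matrix \(\matr{T}\) has a probability vector \(\matr{\pi}\) with positive entries such that \(\matr{\pi}^T\matr{T}=\matr{\pi}^T\) \cite[Theorem 8.4.4]{horn}. Let \(Z[n]=\matr{\pi}^T\matr{X}[n]\in[0,1]\). By \eqref{eq:RA},
\[
Z[n+1]=Z[n]+\alpha\matr{\pi}^T\matr{D}[n].
\]
Given \(\mathcal{F}_n\), the value \(Z[n]\) is fixed and the \(D_k[n]\) are independent with mean zero. Therefore
\[
\E[Z^2[n+1]]-\E[Z^2[n]]=\alpha^2\sum_{k=1}^K\pi_k^2\E[D_k^2[n]].
\]
Summing over \(n\) gives \(\alpha^2\pi_k^2\sum_n\E[D_k^2[n]]\leq1\) for each \(k\). Thus \(\sum_n D_k^2[n]\) is finite almost surely, and its terms tend to zero.
\end{proof}

\end{document}
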